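\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{prp}{Proposition}
\newtheorem{dff}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\aug}{\mathrm{aug}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\ant}{ant}
\DeclareMathOperator{\hull}{hull}

\title{Anytime Causal Discovery with a Near-Optimal Number of Conditioning Sets
under Latent Confounding and Selection Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an anytime algorithm, rival-guided discovery (RGD), that learns a partial ancestral graph (PAG) on $n$ variables from a conditional independence (CI) oracle, allowing latent confounders and selection bias. Like the ICD algorithm of Rohekar et al., it uses conditioning sets of size $r$ in iteration $r$. Its PAG is sound and complete after every conditioning set, and it never uses a set whose answers follow from earlier answers. For \emph{every} PAG that can enter iteration $r$, the number of sets it uses is within a factor $O((k+1)r\log n)$ of the best worst-case number for that PAG, where $k$ counts the sets that remove an edge. The comparison includes adaptive randomized algorithms designed for that one PAG. An iteration takes time $n^{O(r)}$, and under the Exponential Time Hypothesis no deterministic algorithm with such a guarantee runs in time $f(r)n^{o(r)}$. ICD, by contrast, can make exponentially many tests when none is needed. We also show that an interrupted run of ICD can return a false arrowhead.
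\end{abstract}

\section{Introduction}

Observational data usually leave some causes unmeasured and often come from a selected population. When the underlying structure is a directed acyclic graph (DAG), the independence relations among the measured variables are described by a maximal ancestral graph (MAG) \cite{rs}. Under the Markov and faithfulness assumptions, CI tests determine this MAG up to Markov equivalence, and the equivalence class is drawn as a PAG \cite{sgs,zhang}.

Tests with large conditioning sets are expensive and unreliable. It is therefore natural to proceed by increasing conditioning set size, and to ask for a meaningful output whenever the run is stopped. The iterative causal discovery (ICD) algorithm \cite{icd} is organized in this way. Its main theorem says that an uninterrupted run returns the true PAG, although each iteration tests only the sets that pass a graphical filter. That theorem does not say how close the filter is to the best possible one.

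In this paper we determine, up to a factor whose degree does not depend on $r$, how much testing each iteration needs, and we attain that amount in time $n^{O(r)}$. The guarantee holds separately for each incoming PAG and needs no sparsity assumption. The algorithm is also sound and complete at every intermediate step. These statements make up Proposition~\ref{prp:main}.

\section{Related Work}

FCI \cite{sgs}, with the orientation rules of \cite{zhang}, is sound and complete. RFCI \cite{rfci} gives up completeness to save tests. FCI+ \cite{fciplus} uses $O(n^{2(d+2)})$ tests on MAGs of degree $d$. L-MARVEL \cite{lmarvel} has nearly matching upper and lower bounds in terms of the size of a district together with its parents. Without latent variables, $n^{O(s)}$ tests suffice and $2^{\Omega(s)}$ are necessary, where $s$ is the largest undirected clique of the essential graph \cite{gas,zsu}. These bounds are worst cases over all graphs with a given parameter value, and the last three algorithms do not order their tests by size.

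The anytime setting is due to Spirtes \cite{anytime}, who proved that FCI orientation is sound when conditioning sets are bounded in size. For DAGs without latent variables, bounded sets are studied in \cite{wl,kocaoglu} and more general collections in \cite{lrk}. Our Lemma~\ref{lem:closure} is a version of the closure constructions in \cite{anytime,kocaoglu,lrk}. The general bound for iteration $r$ is $O(n^{r+2})$ tests \cite{icd,kocaoglu}. We know of no earlier guarantee relative to the optimum for the incoming PAG.

Tests implied by earlier tests are called graphical-model-redundant in \cite{fj}. Verifying a hypothesis against its alternatives is a standard idea in exact learning \cite{gk,hegedus}, used for causal graphs in \cite{zsu}, and our counting argument is the usual analysis of greedy covering \cite{lovasz}. The obstacle to applying these ideas is that there are $2^{\Theta(n^2)}$ MAGs. Our main technical result, Lemma~\ref{lem:rivals}, replaces them by $n^{O(r)}$ explicit ones.

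\section{Anytime Discovery Guided by Rival Graphs}

We begin with definitions and the algorithm, compare it with ICD on two examples, and then state its guarantees. All proofs are in the supplementary material.

\subsection{Preliminaries}

Let $\mathcal{D}(\mathbf{O},\mathbf{S},\mathbf{L})$ be a causal DAG with observed, selection and latent variables, and let $n=|\mathbf{O}|\ge3$. A test asks whether $x,y\in\mathbf{O}$ are d-separated by $Z\cup\mathbf{S}$, where $Z\subseteq\mathbf{O}\setminus\{x,y\}$. Equivalently, it asks whether $Z$ m-separates them in the MAG $M$ of $\mathcal{D}$. An edge $uv$ of $M$ has a tail at $u$ exactly when $u$ is an ancestor of $\{v\}\cup\mathbf{S}$. Every MAG arises from some such DAG \cite{rs}.

A path is \emph{anterior} if each edge has a tail at its earlier node. The set $\ant_H(Y)$ consists of $Y$ and all nodes with an anterior path to $Y$ in $H$. A set $U$ is anterior if $\ant_H(U)=U$. In an ancestral graph, an edge $uv$ has a tail at $u$ exactly when $u\in\ant(v)$, and no arrowhead meets an end of an undirected edge. A \emph{collider path} is one whose interior nodes are all colliders; a single edge qualifies. The undirected graph $H^{\aug}$ joins two nodes when a collider path joins them in $H$.

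We write $\cI(H)$ for the m-separations of $H$, and $H\sim G$ when $\cI(H)=\cI(G)$. The MAGs in an equivalence class are its \emph{members}. A mark is \emph{fixed} if all members share it; otherwise it is a circle in the PAG. Two graphs \emph{agree at} $Z$ if $Z$ separates the same pairs in both.

Let $\cZ_r$ be the family of all subsets of $\mathbf{O}$ of size at most $r$. Throughout, $r\ge1$ and $\cZ_{r-1}\subseteq\cZ\subseteq\cZ_r$.

\begin{dff}[Closure]
The closure $M_{\cZ}$ of a MAG $M$ is obtained by joining each nonadjacent pair $u,v$ that no set in $\cZ$ separates. The new edge has a tail at $u$ if $u\in\ant_M(v)$ and an arrowhead otherwise, and likewise at $v$. The $r$-representing PAG is the PAG of $M_{\cZ_r}$.
\end{dff}

\begin{dff}[Rival]
Let $G=G_{\cZ}$ be a MAG. For a MAG $W$, let $D(W)$ be the family of sets of size $r$ at which $W$ and $G$ disagree. We call $W$ a rival of $(G,\cZ)$ if it agrees with $G$ at every set in $\cZ$ and $D(W)\ne\emptyset$.
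\end{dff}

\begin{dff}[Hull]
For a MAG $G$ and a set $Y$, let $\hull(Y)=\bigcap_{H\sim G}\ant_H(Y)$, where $H$ ranges over MAGs.
\end{dff}

The next definition gives the benchmark for one iteration.

\begin{dff}[Optimal cost]
Fix an $(r-1)$-representing PAG $\mathcal{G}$ and consider all MAGs that it represents. A competitor is an adaptive randomized algorithm that uses conditioning sets of size at most $r$ and, on each of these MAGs, returns the $r$-representing PAG with probability at least $2/3$. Its cost is the maximum, over these MAGs, of the expected number of distinct conditioning sets of size $r$ that it uses. The least possible cost is $\OPT_r(\mathcal{G})$.
\end{dff}

A competitor may depend on $\mathcal{G}$ and has unlimited computing time. Its number of tests is at least its number of conditioning sets, so $\OPT_r(\mathcal{G})$ is also a lower bound on tests.

\subsection{Rival-Guided Discovery Algorithm}

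RGD keeps a MAG $G$ and a separating set for each of its nonadjacent pairs. To \emph{probe} $Z$ is to test, given $Z$, every adjacent pair of $G$ outside $Z$. Edges between independent nodes are deleted, and $Z$ is recorded as their separating set. The routine \texttt{Orient} takes a skeleton with separating sets, applies the FCI orientation rules, and returns a member of the resulting class.

The routine \texttt{Rivals}$(G,\cZ,r)$ makes no tests. It runs over all ordered adjacent pairs $(a,b)$, all sets $Z$ of size $r$ that avoid $a$ and $b$, and all nonempty $X\subseteq U\setminus Z$ with $|X|\le2r$, where $U=\hull(Z\cup\{a,b\})$. Each choice gives up to two edge sets $F$.
\begin{enumerate}
\item \emph{Small-side rule}, if $a\notin X$. Let $C$ be the component of $a$ in $(G[U\setminus X])^{\aug}-Z$. Let $F$ consist of the edges of $G$ between $C$ and $X$.
\item \emph{Clique rule}. Let $K$ consist of $a$, $b$ and the nodes of $U\setminus Z$ adjacent to both. Delete the edges inside $K$ from the skeleton of $G[U\setminus Z]$, and let $C$ be the union of the components that meet $X$. Let $F$ consist of the edges of $G$ between $K\cap C$ and $K\setminus C$.
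\end{enumerate}
For each $F$, the routine deletes $F$ from a copy of the skeleton, assigns the separating set $Z$ to these pairs, and calls \texttt{Orient}. It lists the result if a direct check shows that it is a rival, and discards it otherwise. The list has at most $2n^{3r+2}$ entries.

Algorithm~\ref{alg} repeatedly probes the set that distinguishes $G$ from the most listed rivals. When interrupted, it reports the PAG of $G$.

\begin{algorithm}[h]
\DontPrintSemicolon
\KwIn{a CI oracle on $\mathbf{O}$}
\KwOut{a PAG}
probe $\emptyset$ on the complete graph; $G\leftarrow\texttt{Orient}$; $r\leftarrow1$\;
\While{$r$ is less than the maximum degree of $G^{\aug}$}{
  $\cZ\leftarrow\cZ_{r-1}$; $\cW\leftarrow\texttt{Rivals}(G,\cZ,r)$\;
  \While{$\cW$ is not empty}{
    choose $Z$ that lies in $D(W)$ for the most entries $W$ of $\cW$\;
    probe $Z$ and add it to $\cZ$\;
    \lIf{an edge was deleted}{$G\leftarrow\texttt{Orient}$}
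    $\cW\leftarrow\texttt{Rivals}(G,\cZ,r)$\;
  }
  $r\leftarrow r+1$\;
}
\Return the PAG of $G$\;
\caption{Rival-guided discovery (RGD)}
\label{alg}
\end{algorithm}

\subsection{Two Examples for the Difference between RGD and ICD}

In iteration $r$, ICD tests an edge given a set $Z$ of size $r$ when the nodes of $Z$ are reached from one end of the edge by possible-D-Sep paths running inside $Z$. Optionally, it also requires them to be possible ancestors of an end. A set of nodes all adjacent to one end passes the path condition. A nonempty set with no node adjacent to either end fails it. After each iteration the skeleton is oriented, starting with v-structures.

\paragraph{ICD can test too much.}
Let $x_1,\dots,x_{n-1}$ be independent parents of $y$. The marginal tests already determine the class, so $\OPT_r=0$ for all $r\ge1$, and RGD makes no further test. ICD makes $(n-1)\binom{n-2}{r}$ tests in iteration $r$. So does the PC stage with which FCI, RFCI and FCI+ begin.

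\paragraph{ICD can test too little.}
Consider the fully observed DAG with edges
\[
z_i\to u_{ij}\to c,\qquad z_i\to v_{ij}\to b,\qquad z_i\to a,\qquad c\to a
\qquad(i=1,2,3;\ j=1,2).
\]
We claim that ICD has output a false mark by the end of iteration 3. Suppose that its earlier marks are correct. Then true parents pass the optional condition.

The sets $\{u_{i1},u_{i2}\}$ and $\{v_{i1},v_{i2}\}$ remove the edges $z_ic$ and $z_ib$ by the end of iteration 2. A set that separates $b$ from $a$, or $b$ from $c$, contains for each $i$ either $z_i$ or two of the nodes $u_{ij},v_{ij}$. So for both pairs the only separating set of size at most three is $Z=\{z_1,z_2,z_3\}$.

Iteration 3 removes $ab$, because $Z$ consists of parents of $a$. It keeps $bc$, because no $z_i$ is adjacent to $b$ or $c$. The triple $a,c,b$ is now unshielded and $c\notin Z$. ICD therefore puts an arrowhead at $c$ on the edge $ca$, although $c$ is a parent of $a$.

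This example refutes Lemma~1 of \cite{icd} and the anytime claim that rests on it. It does not refute the correctness of an uninterrupted run. We use no result of \cite{icd}.

\subsection{Correctness}

The first lemma says that the closure records exactly what the sets in $\cZ$ reveal.

\begin{lem}\label{lem:closure}
For every MAG $M$, the closure $M_{\cZ}$ is a MAG with the same anterior relations. It agrees with $M$ at every set in $\cZ$, and $\cI(M_{\cZ})\subseteq\cI(M)$. If two MAGs agree at every set in $\cZ$, their closures are Markov equivalent.
\end{lem}

A rival may arise by deleting edges from any member of the current class. To avoid searching through the members, we combine two of them along an anterior set.

\begin{lem}\label{lem:exchange}
Let $H_1\sim H_2$ be MAGs and let $U$ be anterior in $H_1$. Define $H$ on their skeleton as follows. Edges inside $U$ are as in $H_2$. Marks at nodes outside $U$ are as in $H_1$. On an edge leaving $U$, the mark at the end in $U$ is an arrowhead exactly when it is a fixed arrowhead. Then $H$ is a MAG, $H\sim H_1$, and $U$ is anterior in $H$.
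\end{lem}

\begin{cor}\label{cor:hull}
Given $G$ and $Y$, one can find in polynomial time a MAG $H\sim G$ with $\ant_H(Y)=\hull(Y)$.
\end{cor}

\begin{lem}\label{lem:rivals}
For every rival $M$ of $(G,\cZ)$, the list \textup{\texttt{Rivals}}$(G,\cZ,r)$ contains a rival $W$ with $D(W)\subseteq D(M)$.
\end{lem}

The proof passes to a rival with as few deleted edges as possible, and shows that these edges cross a single separation of a hull. If they have at most $r$ ends on one side, the small-side rule finds them. Otherwise their ends form a clique of undirected edges, which reflects selection. There can be exponentially many ways to divide this clique. Menger's theorem provides $2r$ of its nodes that suffice to control the separating sets, and the clique rule finds those.

\begin{prp}[Anytime correctness, completeness and near-optimality of RGD]\label{prp:main}
Run Algorithm~\ref{alg} with the oracle of any DAG $\mathcal{D}(\mathbf{O},\mathbf{S},\mathbf{L})$.
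\begin{enumerate}
\item[(a)] After any probe, consider all DAGs, with arbitrary latent and selection variables, that are consistent with the answers so far. An independence of any order is entailed by $G$ if and only if it holds in all of them. The PAG of $G$ has a tail (arrowhead) at $u$ on an edge $uv$ if and only if $u$ is (is not) an ancestor of $\{v\}\cup\mathbf{S}$ in all of them. Iteration $r$ ends with the $r$-representing PAG, and the final output is the PAG of $\mathcal{D}$.
\item[(b)] Every probe includes a test whose answer is not determined by the earlier probes.
\item[(c)] Suppose that iteration $r$ starts from the PAG $\mathcal{G}$ and that $k$ of its probes delete an edge. Then it makes at most
\[
3(3r+4)(k+1)\ln n\cdot\OPT_r(\mathcal{G})
\]
probes.
\item[(d)] Iteration $r$ takes time $n^{O(r)}$.
\end{enumerate}
\end{prp}

\subsection{Efficiency Analysis}

If $\mathcal{G}$ has $m$ edges, then a probe makes at most $m$ tests and $k\le m$. Hence the number of tests in iteration $r$ is within a factor
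\[
O\big(m(k+1)\,r\log n\big)=O(n^4r\log n)
\]
of the optimum for $\mathcal{G}$. The optimum itself ranges from $0$, in the first example above, to $\Omega\big(\binom nr\big)$ for the complete graph. In that case, every single statement $x\perp y\mid Z$ is the only independence of some DAG.

RGD spends computation to save tests, and it may use time $n^{O(r)}$ even in an iteration with no probe. Up to the constant in the exponent, this worst-case time is necessary for any multiplicative guarantee.

\begin{prp}[Cost of avoiding unnecessary tests]\label{prp:hard}
Assume the Exponential Time Hypothesis. No deterministic algorithm computes the $r$-representing PAG from the $(r-1)$-representing PAG $\mathcal{G}$, using conditioning sets of size at most $r$, in time $f(r)n^{o(r)}$ with $f$ computable, while using no set of size $r$ whenever $\OPT_r(\mathcal{G})=0$.
\end{prp}

The same construction explains why $\OPT_r$ is a worst case over the MAGs consistent with $\mathcal{G}$. It gives $(2r-1)!!$ MAGs on $r^{O(1)}$ nodes, all with the same $(r-1)$-representing PAG. Each can be verified with one probe, but a deterministic algorithm needs $(2r-1)!!$ probes on one of them.

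\section{Conclusions}

RGD keeps the schedule of ICD and its guarantee on termination. It adds soundness and completeness after each conditioning set, and its use of tests is near-optimal for each PAG that can enter an iteration. The choice of sets rests on a short list of alternative graphs in place of a distance condition.

All results concern an exact oracle. We have run no experiments and make no finite-sample claim. We do not know whether the factor $k+1$ can be removed within time $n^{O(r)}$, or whether the factor $m$ lost in passing from probes to tests can be avoided.

\clearpage
\appendix
\section*{\Large Supplementary}

\section{Correctness, Completeness and Near-Optimality of RGD}

We use the following published facts.
\begin{description}
\item[(F1)] In an ancestral graph $H$, a set $Z$ m-separates $x$ and $y$ if and only if it separates them in $(H[\ant(Z\cup\{x,y\})])^{\aug}$. If some set m-separates them, then $\ant(x,y)\setminus\{x,y\}$ does \cite{rs}.
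\item[(F2)] The skeleton of a MAG, together with any one separating set for each nonadjacent pair, determines its equivalence class. The FCI rules recover the PAG from these data. The fixed arrowheads and one member can be found in polynomial time \cite{zhang}. Equivalence of MAGs can be checked in polynomial time \cite{ars}.
\item[(F3)] Call a collider path \emph{minimal} if no proper subsequence is a collider path with the same ends. Two MAGs with the same skeleton are equivalent if and only if they have the same minimal collider paths \cite{zzl}. In particular, for every $U$ the graph $(H[U])^{\aug}$ is the same for all members $H$.
\item[(F4)] If the PAG has an arrowhead at $v$ on $uv$ and a circle at $v$ on $vw$, then it has an edge $uw$ with an arrowhead at $w$. Some member orients every edge $\circ\!\!\to$ of the PAG as $\to$ \cite[Lemma A.1 and Theorem 2]{zhang}.
\item[(F5)] Let $W,W'$ be MAGs. If each nonadjacent pair $x,y$ of $W'$ is separated in $W$ by $\ant_{W'}(x,y)\setminus\{x,y\}$, then $\cI(W')\subseteq\cI(W)$. This is the equivalence of the pairwise and global Markov properties for the compositional graphoid $\cI(W)$ \cite{sl}.
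\end{description}
We also use three immediate observations. Deleting edges preserves m-separations. A collider walk between distinct nodes contains a collider path. In an ancestral graph, a collider-free path that starts with a tail is anterior. We say that a set separates an edge if it separates its ends.

\subsection{Splits and Closures}

A \emph{$Z$-split} of an anterior set $U$ is a partition $(S,T)$ of $U$ in which every edge between $S$ and $T$ has a tail at a node of $Z$. It restricts to a $Z$-split of each anterior subset, and it remains a split when $Z$ is enlarged.

\begin{lem}\label{lem:split}
In an ancestral graph, $Z$ separates $x,y\notin Z$ if and only if $\ant(Z\cup\{x,y\})$ has a $Z$-split with $x\in S$ and $y\in T$.
\end{lem}
\begin{proof}
A collider path has tails only at its ends. So, given a split, no collider path within it joins $S\setminus Z$ to $T\setminus Z$, and (F1) gives the separation.

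Conversely, work in the subgraph induced by $\ant(Z\cup\{x,y\})$. Let $C$ be the component of $x$ in its augmented graph after deleting $Z$. Let $S$ consist of $C$ and those $z\in Z$ that a collider path from $C$ reaches with an arrowhead at $z$. Suppose that an edge $uv$ with $u\in S$ has no tail at a node of $Z$. Then it is the last edge of a collider walk from $C$ to $v$, with an arrowhead at $v$ if $v\in Z$. Hence $v\in S$.
\end{proof}

Say that $H$ \emph{extends} an ancestral graph $W$ if it is obtained by adding edges between pairs that $\emptyset$ does not separate, where an added edge $uv$ has a tail at $u$ exactly when $u\in\ant_W(v)$.

\begin{lem}\label{lem:extend}
Let $H$ extend $W$. Then $H$ is ancestral and $\ant_H=\ant_W$. Suppose that an edge $uv$ of $H$ crosses a $Z$-split in $W$ and has no tail at a node of $Z$. Then $(Z\cap\ant(u,v))\setminus\{u,v\}$ separates $u$ and $v$ in $W$. Consequently, if $H$ and $W$ disagree at $Z$, a subset of $Z$ separates an added edge in $W$.
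\end{lem}
\begin{proof}
Each added tail is matched by an anterior path of $W$, so the anterior relations do not change. An added undirected edge joins two nodes already joined by an undirected path. A node with an undirected edge is anterior to every node that it reaches by a collider-free path, so it receives no arrowhead. Thus $H$ is ancestral.

If $u\in Z$, then $uv$ has an arrowhead at $u$. So $u\notin\ant(v)$ and $u$ has no undirected edge. Hence $u$ has no tail in $W[\ant(u,v)]$. The same holds for $v$. The restriction of the split to $\ant(u,v)$ is therefore a split for the stated set, and Lemma~\ref{lem:split} applies. Finally, if the graphs disagree at $Z$, some $Z$-split in $W$ is not a $Z$-split in $H$, so such an edge exists.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:closure}]
The closure extends $M$, since $\emptyset\in\cZ$. The family $\cZ$ is closed under subsets and none of its sets separates an added edge. By Lemma~\ref{lem:extend}, the two graphs agree on $\cZ$. In particular, every nonadjacent pair of $M_{\cZ}$ is separated in it by a set in $\cZ$, so $M_{\cZ}$ is maximal. The inclusion holds because $M$ is a subgraph. If two MAGs agree on $\cZ$, their closures have the same skeleton and common separating sets, and (F2) applies.
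\end{proof}

\subsection{Combining Two Members}

Fix an equivalence class. Call a path \emph{forward} if none of its edges has a fixed arrowhead at its earlier node. Call a collider \emph{fixed} if both of its arrowheads are fixed, and a collider walk fixed if all of its colliders are.

\begin{lem}\label{lem:forward}
(i) If an edge $ab$ has a fixed arrowhead at $a$, there is no forward path from $a$ to $b$.
(ii) Distinct nonadjacent nodes $x,y$ are not joined by a fixed collider walk all of whose interior nodes have forward paths to $\{x,y\}$.
\end{lem}
\begin{proof}
(i) Take a shortest counterexample $a=u_0,\dots,u_k=b$. If every mark at $u_i$ on $u_iu_{i+1}$ is a fixed tail, then $a$ is anterior to $b$ in every member, a contradiction. Let $j$ be the first index at which this mark is a circle. If $j=0$, then (F4) gives an edge $bu_1$ with a fixed arrowhead at $u_1$, and so a shorter counterexample. If $j>0$, then $u_0\to\dots\to u_j$ in every member, because $u_0$ has an arrowhead. By (F4), $u_{j-1}$ and $u_{j+1}$ are adjacent. Some member has $u_{j-1}\to u_j\to u_{j+1}$, and hence $u_{j-1}\to u_{j+1}$. So $u_j$ can be skipped, again a contradiction.

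(ii) Choose such a walk minimizing the sum of the forward distances from its interior nodes to $\{x,y\}$. Passing to a subwalk, assume that its interior avoids $x$ and $y$. Let $v$ be an interior node and let $v=u_0,\dots,u_k$ be a shortest forward path to $\{x,y\}$.

Suppose that $vu_1$ has no fixed arrowhead at $u_1$. Its mark at $v$ is then a circle, since a fixed tail at a node with a fixed arrowhead would force $v\to u_1$. Let $a$ be either neighbor of $v$ on the walk. Then $a\ne u_1$, and (F4) gives an edge $au_1$ with a fixed arrowhead at $u_1$. If $av$ has a fixed arrowhead at $a$, so does $au_1$; otherwise $a,u_1,v$ contradicts (i). Replacing $v$ by $u_1$ on the walk therefore decreases the sum, which is impossible.

So $u_0u_1$ has a fixed arrowhead at $u_1$. Suppose that $u_{j-1}u_j$ has a fixed arrowhead at $u_j$, where $j<k$. A circle at $u_j$ on $u_ju_{j+1}$ would give an edge $u_{j-1}u_{j+1}$ by (F4). That edge would be forward by (i), shortening the path. Hence $u_j\to u_{j+1}$ in every member. By induction, the whole path is directed in the member described in (F4). In that member the walk lies inside $\ant(x,y)$, so by (F1) no set separates $x$ and $y$. This contradicts maximality.
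\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exchange}]
The construction has two properties.
\begin{enumerate}
\item[($\alpha$)] $H$ contains all fixed arrowheads.
\item[($\beta$)] Its arrowheads at nodes of $U$ are present in $H_2$, and its other arrowheads are present in $H_1$.
\end{enumerate}
Every edge leaving $U$ has an arrowhead at its outer end, so $U$ is anterior in $H$.

\emph{$H$ is ancestral.} An undirected edge of $H$ is an edge of $H_2$ inside $U$ or an edge of $H_1$ outside $U$. By ($\beta$), its ends have no arrowheads. Suppose next that $H$ has an anterior path from $u$ to $w$, and an edge $uw$ with an arrowhead at $u$. The path cannot enter $U$ from outside. It cannot lie entirely inside or entirely outside $U$, as $H_2$ and $H_1$ are ancestral. So $u\in U$ and $w\notin U$, and the arrowhead is fixed. The path is forward by ($\alpha$), contradicting Lemma~\ref{lem:forward}(i).

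\emph{Every minimal collider path $\pi=(v_0,\dots,v_{k+1})$ of $H$ is fixed.} It suffices to show that $\pi$ is a collider path in some member. Indeed, it then has a subsequence that is a minimal collider path of that member. This subsequence is fixed by (F3), is a collider path of $H$ by ($\alpha$), and so equals $\pi$.

We use induction on $k$, with a discriminating-path argument in the manner of \cite{ars}. For $k\le1$, use ($\beta$). Let $k\ge2$. By minimality, each chord of $\pi$ is a directed edge out of an interior node. Fix an interior node $v_i$. If $v_{i-1}$ and $v_{i+1}$ are nonadjacent, the collider at $v_i$ is fixed by induction. Otherwise, reversing $\pi$ if necessary, $i\ge2$ and $v_{i-1}\to v_{i+1}$ in $H$.

In this case the collider is fixed as soon as its arrowhead on $v_iv_{i+1}$ is fixed. For the mark at $v_i$ on $v_{i-1}v_i$ is not a fixed tail, by ($\beta$). If it were a circle, (F4) would put a fixed arrowhead at $v_{i-1}$ on the chord, contrary to ($\alpha$).

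Suppose that $1\le j<i$, that $v_j\to v_{i+1}$, and that $v_{j-1}$ is adjacent to $v_{i+1}$. As $H$ is ancestral, this last edge has an arrowhead at $v_{i+1}$. So $v_{j-1}$ is interior and $v_{j-1}\to v_{i+1}$. Continuing backwards, we find $h\le i-2$ such that $v_h$ is not adjacent to $v_{i+1}$, while $v_{h+1},\dots,v_{i-1}$ are parents of $v_{i+1}$. A minimal collider subsequence from $v_h$ to $v_{i+1}$ must end with the edge $v_iv_{i+1}$. Unless $(h,i)=(0,k)$, it is shorter than $\pi$, so by induction the required arrowhead is fixed.

Thus only the colliders at $v_1$ and $v_k$ can fail to be fixed. If $v_k$ fails, then $v_1\to v_{k+1}$ and the arrowhead at $v_k$ on $v_kv_{k+1}$ is not fixed. The mirror statement holds for $v_1$. If the failing nodes are all in $U$ or all outside $U$, then ($\beta$) gives a member in which $\pi$ is a collider path. Otherwise both fail and, by symmetry, $v_k\in U$ and $v_1\notin U$. Then $v_1\to v_{k+1}$ forces $v_{k+1}\notin U$. So the arrowhead at $v_k$ on $v_kv_{k+1}$ is fixed by construction, a contradiction.

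\emph{$H$ is maximal and equivalent to $H_1$.} If no set separates two nonadjacent nodes $x,y$, then (F1) gives a minimal collider path between them inside $\ant_H(x,y)$. It is fixed, and anterior paths of $H$ are forward. This contradicts Lemma~\ref{lem:forward}(ii). Finally, each minimal collider path of either $H$ or $H_1$ is fixed, and so is a collider path of the other graph. The two graphs therefore have the same minimal collider paths, and (F3) applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hull}]
Let $H\sim G$ and $U=\ant_H(Y)$. For $v\in U\setminus Y$, define $H^v$ by changing $H$ as follows. Put arrowheads at $v$ on all of its edges inside $U$. Replace by tails the non-fixed arrowheads at $v$ on edges leaving $U$, and the non-fixed arrowheads at nodes of $U\setminus\{v\}$ on edges leaving $U\setminus\{v\}$. The set $U\setminus\{v\}$ is anterior in $H^v$. We claim that if $U\ne\hull(Y)$, some $H^v$ is a member.

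Choose a member $H'$ with $U\not\subseteq U'=\ant_{H'}(Y)$. An anterior path of $H$ from $U\setminus U'$ to $Y$ contains an edge from some $c\in U\setminus U'$ to $U'$. In $H'$ this edge has an arrowhead at $c$. Follow directed edges of $H'[U]$ from $c$ as far as possible. This leads to a node $v\in U\setminus U'$ with no tail in $H'[U]$. Lemma~\ref{lem:exchange}, applied to $(H,H',U)$, gives a member $H''$ in which $U\setminus\{v\}$ is anterior. Applied to $(H'',H,U\setminus\{v\})$, it gives exactly $H^v$. This proves the claim.

Start with $H=G$, and replace $H$ by $H^v$ whenever some $H^v$ is a member. By (F1) and (F2), this can be checked in polynomial time. There are at most $n$ replacements.
\end{proof}

\subsection{The List of Rivals}

\begin{proof}[Proof of Lemma~\ref{lem:rivals}]
Call a MAG $W$ \emph{admissible} if $\cI(G)\subseteq\cI(W)\subseteq\cI(M)$ and $D(W)\ne\emptyset$. Such a graph is a rival with $D(W)\subseteq D(M)$. By Lemma~\ref{lem:closure}, $M$ is admissible and $W_{\cZ}\sim G$ for every admissible $W$. No set of size less than $r$ separates an edge of $G$ in $W$. So, by Lemma~\ref{lem:extend}, every $Z\in D(W)$ separates some edge $ab$ of $G$ in $W$.

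Choose such $W$, $Z$ and $ab$ so that $W$ has as many edges as possible and, subject to that, $U=\ant_W(Z\cup\{a,b\})$ is as small as possible. Put $H=W_{\cZ}$ and write $W=H-F$. The choice of $W$ gives the following principle.
\begin{quote}
($*$) If $\emptyset\ne F'\subseteq F$, and a set of size $r$ separates every edge of $F'$ in $H-F'$, then $F'=F$.
\end{quote}
Indeed, $H-F'$ is then an admissible MAG. Take a $Z$-split $(S,T)$ of $U$ in $W$, with $a\in L=S\setminus Z$ and $b\in R=T\setminus Z$.

\medskip\noindent\textbf{Step 1: $F$ is the set of edges of $H$ between $L$ and $R$, and $\ant_W(u,v)=U$ for each $uv\in F$.}
Let $F'$ consist of the edges of $H$ that cross the split and have no tail at a node of $Z$. Then $ab\in F'\subseteq F$. For $uv\in F'$, Lemma~\ref{lem:extend} gives the separating set $(Z\cap\ant(u,v))\setminus\{u,v\}$, which must have size $r$. Hence $u,v\notin Z$ and $Z\subseteq\ant(u,v)$. Now $(S,T)$ is a $Z$-split in $H-F'$, so ($*$) gives $F'=F$. The choice of $U$ gives $\ant(u,v)=U$.

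\medskip\noindent\textbf{Step 2: $U=\hull(Z\cup\{a,b\})$.}
Denote the hull by $U_0$. Since $\ant_H=\ant_W$, we have $U_0\subseteq U$. By Corollary~\ref{cor:hull} and Lemma~\ref{lem:exchange}, there is a member $H'\sim G$ in which $U_0$ is anterior and $H'[U_0]=H[U_0]$. Let $F_0$ consist of the edges of $F$ inside $U_0$, and put $W'=H'-F_0$. Then $W'[U_0]=W[U_0]$. The split restricts to $U_0$, so $Z$ separates all edges of $F_0$ in $W'$, including $ab$. Thus $W'$ is a MAG with $\cI(G)\subseteq\cI(W')$ and $Z\in D(W')$.

Consider an anterior path of $W$ from $u\in U_0$ to $u'\in U_0$ whose interior avoids $U_0$. No subset of $U_0$ separates $u$ and $u'$ in $W$. They are therefore adjacent in $H'$, by (F1) and $\cI(H')\subseteq\cI(W)$. Also $uu'\notin F$, since $Z\subseteq U_0$. So $uu'$ is an edge of $W$ with a tail at $u$. It follows that every anterior relation of $W$ between nodes of $U_0$ holds in $W'[U_0]$. Consequently $\ant_{W'}=\ant_{H'}$ and, by Step~1, $\ant_{W'}(u,v)=U_0$ for $uv\in F_0$.

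We now check the hypothesis of (F5). A pair $x,y$ that is nonadjacent in $H'$ is separated by $\ant_{W'}(x,y)\setminus\{x,y\}$ in $H'$, and hence in $W$. An edge $uv\in F_0$ is separated in $W$ by $U_0\setminus\{u,v\}$, because this set lies in $U$ and contains $Z$. So $\cI(W')\subseteq\cI(W)$, and $W'$ is admissible. It has at least as many edges as $W$, so the choice of $U$ forces $U_0=U$.

\medskip
Let $L^*\subseteq L$ and $R^*\subseteq R$ be the sets of ends of edges in $F$.

\medskip\noindent\textbf{Step 3: the case $\min(|L^*|,|R^*|)\le r$.}
By symmetry assume $|R^*|\le r$. Apply the small-side rule with $X=R^*$, obtaining a component $C$ and an edge set $F'$. We have $H[U\setminus X]=W[U\setminus X]$, so by (F3) $C$ is the component of $a$ in $(W[U\setminus X])^{\aug}-Z$. Hence $C\subseteq L$ and $ab\in F'\subseteq F$.

Suppose that $(H-F')[U]$ has a collider path from $C$ to $U\setminus(C\cup Z)$. A shortest one has its interior in $Z$. Each of its edges has an end in $C\cup Z$, so none is in $F\setminus F'$, and the path lies in $W$. It therefore ends in $L$ and avoids $X$. But then it ends in $C$, a contradiction.

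By (F1), $Z$ separates all edges of $F'$ in $H-F'$, and ($*$) gives $F'=F$. The recorded separating sets of $G$ remain valid in $W$. By (F2), the routine lists a MAG equivalent to $W$, as required.

\medskip\noindent\textbf{Step 4: if $|L^*|,|R^*|>r$, then $L^*\cup R^*$ is an undirected clique.}
Suppose that $ab$ has an arrowhead at $b$. Then $b$ is anterior to no other node of $U=\ant(a,b)$. By Step~1, every edge of $F$ contains $b$, so $|R^*|=1$, which is false. The same applies to $a$. So $ab$ is undirected, and hence so is $\Gamma=H[U]$.

For pairs and conditioning sets inside $U$, m-separation is now ordinary graph separation. Nonadjacent nodes of $\Gamma$ are separated in $\Gamma$ by at most $r$ nodes. Separating an edge of $F$ in $\Gamma-F$ requires at least $r$ nodes.

Let $uv,u'v'\in F$ with $u,u'\in L$, and suppose that $u$ and $v'$ are nonadjacent. Partition $U$ into $P,Q,P'$ with $u\in P$, $v'\in P'$, $|Q|\le r$, and no edge of $\Gamma$ between $P$ and $P'$. We use the standard uncrossing of two separations. Put
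\[
N=(Z\cap(P\cup Q))\cup(L\cap Q),\qquad N'=(Z\cap(P'\cup Q))\cup(R\cap Q).
\]
In $\Gamma-F$, every neighbor of $L\cap P$ lies in $(L\cap P)\cup N$. So $N$ separates $uv$, and $|N|\ge r$. Likewise $N'$ separates $u'v'$, and $|N'|\ge r$. Since $|N|+|N'|=|Z|+|Q|\le2r$, we get $|N|=r$.

Apply ($*$) to the edges of $F$ with an end in $L\cap P$, using the set $N$. All edges of $F$ must have such an end, so $u'\in P$. Then $u'v'$ joins $P$ to $P'$, a contradiction.

Thus $F$ joins all of $L^*$ to all of $R^*$. Two nodes on the same side have more than $r$ common neighbors, so they too are adjacent. Hence $K=L^*\cup R^*$ is a clique. A common neighbor of $a$ and $b$ in $U\setminus Z$ is an end of an edge in $F$. So $K$ is the set used by the clique rule.

\medskip\noindent\textbf{Step 5: reducing the clique to $2r$ nodes.}
Let $\Gamma_0$ be $\Gamma$ without the edges inside $K$. Call $Q\subseteq U$ a \emph{cut} if $|Q|\le r$ and $Q$ meets every $L^*$--$R^*$ path of $\Gamma_0$. The set $Z$ is a cut. Each $L^*$--$R^*$ path of $\Gamma-F$ contains one of $\Gamma_0$. So a cut separates the nonempty sets $L^*\setminus Q$ and $R^*\setminus Q$ in $\Gamma-F$. Hence every cut has size $r$ and belongs to $D(W)$.

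By Menger's theorem, a largest family of disjoint $L^*$--$R^*$ paths in $\Gamma_0$ has exactly $r$ paths $P_1,\dots,P_r$. Let $V$ be their node set. Let $p_i$ be the last node of $P_i$ that can be reached from $L^*$ by a path of $\Gamma_0$ meeting $V$ only in its final node. The first node of $P_i$ qualifies, so $p_i$ exists. Let $x_i\in L^*$ be the start of such a path. Let $X\subseteq L^*$ consist of the $x_i$ and the first nodes of the $P_i$. Then $|X|\le2r$.

We claim that if $Q\subseteq U$ has size at most $r$ and meets every $X$--$R^*$ path of $\Gamma_0$, then $Q$ is a cut. Such a $Q$ consists of one node $q_i$ on each $P_i$. Suppose that an $L^*$--$R^*$ path of $\Gamma_0$ avoids $Q$. It meets $V$, since the family is largest. Let $p\in P_i$ be its first node in $V$; this node is not later than $p_i$. If $p$ precedes $q_i$, we can reach $p$ along $P_i$ from its first node. If $p$ follows $q_i$, we can go from $x_i$ to $p_i$ and then back along $P_i$ to $p$. Either route avoids $Q$ and continues from $p$ to $R^*$. This contradiction proves the claim.

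Apply the clique rule to $X$, obtaining $C$ and $F'$, and put $W'=H-F'$. Since $\Gamma_0\subseteq\Gamma-F$, we have $X\subseteq C\subseteq L$. In $W'$, the sets $K\cap C\supseteq X$ and $K\setminus C\supseteq R^*$ are cliques, and $Z$ separates them. So $W'$ is a MAG and $Z\in D(W')$.

Suppose that $Q\subseteq U$, with $|Q|\le r$, separates an edge of $F'$ in $\Gamma-F'$. Because of the two cliques, $Q$ meets every $X$--$R^*$ path of $\Gamma_0$, and so it is a cut. In particular $Q\ne\emptyset$, and so $H$ extends $W'$.

If $W'$ and $H$ disagree at a set $Z'$ of size at most $r$, Lemma~\ref{lem:extend} gives a subset of $Z'$ that separates an edge of $F'$. Its intersection with $U$ is a cut, so it equals $Z'$, and $Z'\in D(W)$. Thus $W'$ is a rival with $D(W')\subseteq D(W)\subseteq D(M)$. By (F2), the routine lists a MAG equivalent to it.
\end{proof}

\subsection{Proof of Proposition~\ref{prp:main}}

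\begin{proof}
(a) We show that $G\sim M_{\cZ}$ throughout, where $\cZ=\cZ_0$ after the first probe. A probe of $Z$ produces the skeleton of $M_{\cZ\cup\{Z\}}$. By Lemma~\ref{lem:closure}, the recorded sets separate in that graph, so (F2) preserves the invariant. When the list is empty, Lemma~\ref{lem:rivals} shows that $M$ is not a rival. Then $M$ agrees with $G$ on $\cZ_r$, and $G\sim M_{\cZ_r}$.

Suppose that the algorithm stops at the value $r$, and that $x,y$ are adjacent in $G$ but not in $M$. By (F1), they are separated by the set $N$ of neighbors of $x$ in $(M[\ant(x,y)])^{\aug}$. By (F3), all nodes of $N\cup\{y\}$ are neighbors of $x$ in $(M_{\cZ_{r-1}})^{\aug}=G^{\aug}$. So $|N|<r$, contradicting the adjacency in $G$. Hence $G\sim M$ on termination.

Now let $\mathcal{D}'$, with MAG $M'$ and selection set $\mathbf{S}'$, be consistent with the answers so far. The algorithm makes the same run on it, so $G\sim M'_{\cZ}$. Thus $\cI(G)\subseteq\cI(M')$, and all fixed marks of $G$ occur in $M'_{\cZ}$.

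These marks have their usual meaning on added edges too. If $u\in\ant_{M'}(v)$, the tails along an anterior path show that $u$ is an ancestor of $\{v\}\cup\mathbf{S}'$. Conversely, let $uv$ be an added edge. If $u$ is an ancestor of $\mathbf{S}'$, it has only tails in $M'$, so a collider-free path from $u$ to $v$ is anterior. If $u$ is an ancestor of $v$ but not of $\mathbf{S}'$, the observed nodes on a directed path from $u$ to $v$ form an anterior path in $M'$. This proves soundness.

For completeness, every member of the class of $G$ is the MAG of some DAG. That DAG is consistent with the answers, because the member agrees with $M$ on $\cZ$. So no further independence or mark is implied.

(b) The claim is clear for the first probe. Any later probe uses a set $Z\in D(W)$ for a rival $W$. Both $G$ and $W$ are consistent with the earlier answers. By Lemmas~\ref{lem:closure} and~\ref{lem:extend}, $Z$ separates an edge of $G$ in $W$, so they answer that test differently.

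(c) Write $\OPT=\OPT_r(\mathcal{G})$. Divide the iteration into at most $k+1$ phases, in each of which $G$ is constant. Fix a phase whose initial list has $\ell\ge1$ entries. The graph $G$ and all these rivals have $(r-1)$-representing PAG $\mathcal{G}$.

Let $p_Z$ be the probability that an optimal competitor uses $Z$ when the true MAG is $G$. Then $\sum_{|Z|=r}p_Z\le\OPT$. With the same random bits, its runs on $G$ and on a rival $W$ coincide until it uses a set in $D(W)$. The correct outputs differ, so
\[
\sum_{Z\in D(W)}p_Z\ge\tfrac23-\tfrac13=\tfrac13 .
\]
In particular $3\,\OPT\ge1$. Summing over any nonempty list of rivals shows that some $Z$ lies in $D(W)$ for at least a fraction $1/(3\,\OPT)$ of its entries.

A probe of $Z$ that deletes no edge removes from the list exactly the entries with $Z\in D(W)$. After $t$ such probes, at most $\ell e^{-t/(3\,\OPT)}$ entries remain. The phase therefore has at most
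\[
1+3\,\OPT\ln\ell\le3\,\OPT\,\big(1+\ln(2n^{3r+2})\big)\le3(3r+4)\ln n\cdot\OPT
\]
probes, where the last step uses $n\ge3$.

(d) There are at most $\binom nr$ probes. Each call to \texttt{Rivals} builds at most $2n^{3r+2}$ graphs, each in polynomial time by Corollary~\ref{cor:hull} and (F2). It compares each with $G$ at $n^{O(r)}$ sets using (F1). A call to \texttt{Orient} on inconsistent input is abandoned if it fails or exceeds its polynomial time bound.
\end{proof}

\section{Hardness of Avoiding Unnecessary Tests}

\begin{proof}[Proof of Proposition~\ref{prp:hard}]
Let $r\ge3$, and let $E_1,\dots,E_q$ cover a set $E$ that no $r-1$ of them cover. Discarding sets contained in others and copying elements, we may assume that no $E_j$ contains another and that $|E_j|>r$. We build a graph $G$ for which $\OPT_r>0$ exactly when $r$ of the sets cover $E$.

For $e\in E$, $1\le l\le r+1$, and distinct indices $j,j'$, the edges of $G$ are
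\[
c_l\to s_{el}\leftarrow t_{el},\qquad c_l\to p_j,\qquad s_{el}\to p_j\ \ (e\in E_j),\qquad p_j\leftrightarrow p_{j'},
\]
together with $c_l\to b$, $s_{el}\to b$ and $p_j\to b$. Call the nodes with index $l$ a \emph{layer}. The graph is ancestral, and each nonadjacent pair is separated by $\emptyset$, by some $\{c_l\}$, or by some $\{c_l,s_{el}\}$. So $G$ is a MAG equal to its closure under $\cZ_{r-1}$. For an index set $J$, form $G_J$ by changing $p_j\to b$ to $p_j\leftrightarrow b$ for all $j\notin J$. The same sets still separate, so $G_J\sim G$ by (F2).

In every member $H\sim G$, unshielded colliders force both arrowheads at $s_{el}$, all edges $p_j\leftrightarrow p_{j'}$, and the arrowheads at $b$ on the edges $p_jb$. The unshielded noncolliders at $s_{el}$ then force $s_{el}\to p_j$ and $s_{el}\to b$. They also force $c_l\to w$ for $w=p_j$ or $w=b$. Otherwise, for a parent $s_{el}$ of $w$, ancestrality would make $t_{el},s_{el},c_l,w$ a collider path, which is open given $\{c_l,s_{el}\}$.

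\medskip\noindent\emph{Claim.} Suppose that a member $H$ extends a MAG $W$, and that a set $Z$ with $|Z|\le r$ separates an edge of $G$ in $W$. Then $Z$ contains parents $p_j$ of $b$ in $W$ whose sets $E_j$ cover $E$.

\medskip
The set $\{c_l,s_{el},t_{el}\}$ is anterior in $H$, so marginal dependence forces both of its edges to be in $W$. Each edge $s_{el}\to p_j$ is the only anterior path from $s_{el}$ to $p_j$, so it is in $W$ too. Thus $c_l$ and $p_j$ are joined by $|E_j|>r$ internally disjoint collider-free paths. Each $c_l$ is an ancestor of each $p_j$ through its own layer, so $p_j$ and $p_{j'}$ are joined by $r+1$ such paths. Replace $W$ by $W_{\cZ_r}$, which lies between $W$ and $H$ and has the same parents $p_j$ of $b$. Now $W$ contains all edges of $H$ that avoid $b$, and the separated edge is some $xb$.

Take a $Z$-split of $\ant(x,b)$ with $x\in S$ and $b\in T$. This anterior set contains all $c_l$ and $s_{el}$. A node $s_{el}\in S\setminus Z$ is an ancestor of $b$ but cannot be its parent. So it has a path $s_{el}\to p_j\to b$, on which $p_j\in S\cap Z$ and $e\in E_j$.

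It follows that $S$ contains some $p_j$. This is clear if $x$ is a node $p_j$ or $s_{el}$, and if $x=c_l$ then one of its more than $r$ neighbors $s_{el}$ is in $S\setminus Z$. Now choose a layer $l$ disjoint from $Z$. The edge $c_l\to p_j$ gives $c_l\in S$, and hence $s_{el}\in S\setminus Z$ for all $e$. The previous paragraph then proves the claim.

\medskip
If $\OPT_r>0$, then $(G,\cZ_{r-1})$ has a rival, and the claim gives a cover of size $r$. Conversely, let $J$ index a cover of size $r$ and put $Z_J=\{p_j:j\in J\}$. Form $W_J$ from $G_J$ by deleting all edges $c_l\to b$ and $s_{el}\to b$. Then $G_J$ extends $W_J$, and $Z_J$ separates the deleted edges. By the claim and Lemma~\ref{lem:extend}, $W_J$ is a rival with $D(W_J)=\{Z_J\}$.

So an algorithm as in the proposition, run with the oracle of $G$, uses a set of size $r$ exactly when a cover of size $r$ exists. Apply this to the closed neighborhoods of a graph with $N$ nodes, for which $G$ has $O(r^2N)$ nodes. Check covers of size at most two directly, and then try $r=3,\dots,d$ until a cover is detected. This decides whether a dominating set of size $d$ exists in time $g(d)N^{o(d)}$ for a computable $g$. That contradicts the Exponential Time Hypothesis \cite{chkx}.
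\end{proof}

Finally, we justify the remark after Proposition~\ref{prp:hard}. Suppose that a MAG agrees with $G$ on $\cZ_{r-1}$ and with $W_J$ at $Z_J$. It has no parent $p_j$ of $b$ with $j\notin J$, since otherwise $Z_J$ would not separate $c_1$ from $b$. By the claim, it agrees with $G$ at every other set of size $r$. So one probe verifies the $r$-representing PAG of $W_J$.

A deterministic algorithm that receives the answers of $G$ must use every set $Z_J$. It therefore also uses all of them on the graph $W_J$ whose set comes last. Taking the edges of a complete graph on $2r$ nodes as the sets gives $(2r-1)!!$ covers.

\end{document}
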